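\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\U}{\mathsf{U}}

\title{The Price of a Confidence Score in\\ Selective Conformal Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abstention can make conformal prediction sets small enough to act on. Selective conformal risk control abstains by thresholding a confidence score, and its theory takes that score as given. We ask how much set size is lost by committing to a score. With $K$ classes and exact class probabilities, we compare a score run at selective risk $\beta\ge\alpha$ with the best acceptance region at risk $\alpha$. Maximum probability and margin lose a factor $\Theta(K)$ in the worst case. The best fixed formula loses $\Theta(\sqrt K)$ for every $\beta<\sqrt\alpha$. At $\beta=\sqrt\alpha$ the loss drops to at most $1/(1-\sqrt\alpha)$, achieved by ranking inputs by the size of their $(1-\sqrt\alpha)$-credible set. A score fitted to the distribution, but shared across acceptance rates, passes through infinitely many phases. It loses $\Theta(K^{1/L})$ for $b_L\le\beta<b_{L+1}$ and a constant for $\beta\ge b_\infty$. We determine all the thresholds $\alpha=b_2<b_3<\cdots$ exactly, and their limit satisfies $b_\infty\sim\alpha\log(1/\alpha)$ as $\alpha\to0$. Thus Chow's theorem, that one ranking is optimal at all acceptance rates, fails for prediction sets by a polynomial factor.
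\end{abstract}

\section{Introduction}

A prediction set is useful when it is both reliable and small. Conformal prediction \cite{vovk} and conformal risk control \cite{crc} provide reliability for any model. When the population contains difficult inputs, however, they may do so by reporting many labels.

Xu, Guo and Wei \cite{scrc} address this with \emph{selective conformal risk control} (SCRC). Their first stage accepts the inputs on which a confidence score $g$ is large, keeping at least a fraction $\xi$. Their second stage calibrates sets with risk at most $\alpha$ on those inputs. The objective is the mean size of the reported sets. In their experiments the score matters: entropy and energy give the smallest sets, and margin gives the largest.

This raises a question: \emph{is any confidence score close to optimal for set size?} For point prediction the answer is classical. Given the true class probabilities, ranking by the largest one is optimal for every distribution and every acceptance rate \cite{chow,franc}. It is therefore harmless to fix a score first and choose its threshold later.

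For sets there is a conflict. One input may have a clear leading label and a long diffuse tail. Another may have many plausible labels and almost no tail. The first is cheaper if the other accepted inputs leave enough of the risk budget to ignore its tail. Otherwise the second is cheaper. The right order therefore depends on the population and on how much of it is accepted.

We determine the cost of this conflict. A score is allowed a risk $\beta\ge\alpha$, and its \emph{price} is its mean set size divided by the smallest mean size that any acceptance region achieves at risk $\alpha$. Our contributions are as follows.
\begin{itemize}
\item Maximum probability and margin have worst-case price $\Theta(K)$. Entropy has worst-case price $K^{(1-\beta)/(1-\alpha)+o(1)}$ when $\beta\le1-\alpha$ (Proposition~\ref{prop:standard}).
\item The best fixed formula has worst-case price $\Theta(\sqrt K)$ for $\beta<\sqrt\alpha$ and $O(1)$ for $\beta\ge\sqrt\alpha$. We also find the exact transition for each given $\xi$ (Theorem~\ref{thm:fixed}).
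\item For scores fitted to the distribution, we find the order of the worst-case price at every $\beta$, including the breakpoints, and an algorithm that attains it (Theorem~\ref{thm:learned}).
\item For fixed risk and acceptance levels, $O(\log K)$ calibration points suffice to realize these set sizes, up to an arbitrarily small slack (Proposition~\ref{prop:calibration}).
\end{itemize}

\section{Problem Formulation}

Let $(X,Y)\sim P$ with $Y\in[K]=\{1,\dots,K\}$, $K\ge2$, and consider the miscoverage loss. To isolate the effect of the score, we assume that the classifier is exact:
\[
f_k(x)=\PP(Y=k\mid X=x).
\]
A classifier whose probability vector is calibrated fits this setting after $X$ is replaced by $f(X)$. A prediction set $C$ has conditional risk $r(C)=1-\sum_{k\in C}f_k(X)$.

Acceptance regions, scores and sets may use auxiliary randomness independent of $(X,Y)$, which we regard as part of the input. We write $\E[Z;A]=\E[Z\mathbf 1_A]$, and logarithms are natural. The smallest mean set size on a region $A$ at risk $\beta$ is
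\[
S_\beta(A)=\inf\big\{\E[\,|C|\mid A]:\ \E[r(C)\mid A]\le\beta\big\}.
\]

For a score $g$, let $A_t$ be the region of probability $t$ on which $g$ is largest, with ties broken uniformly at random. These regions are nested in $t$. For $0<\alpha\le\beta<1$ and $\xi\in(0,1)$, define
\[
S^g(\beta,\xi)=\inf_{t\ge\xi}S_\beta(A_t),
\qquad
\OPT(\alpha,\xi)=\inf_{\PP(O)\ge\xi}S_\alpha(O).
\]
By Lemma~\ref{lem:size} below, $S^g$ is the value of the two-threshold problem in \cite{scrc}, up to the randomization of ties. In particular, it includes their search over first-stage thresholds. Our lower bounds apply to every pair of thresholds that meets both constraints, however it was found.

\paragraph{The Price of a Score.}
The price of $g$ is
\[
\rho(g,P,\xi)=\frac{S^g(\beta,\xi)}{\OPT(\alpha,\xi)}.
\]
A score tailored to both $P$ and $\xi$ need lose nothing, since it can be the indicator of any region. We study the two ways in which a score is normally reused.

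A \emph{fixed} score is a formula $g=\gamma\circ f$, where $\gamma$ may depend on $K,\alpha,\beta$ but not on $P$. A \emph{learned} score may depend on $P$ arbitrarily, but must serve all acceptance rates. Their optimal worst-case prices are
\[
\rho^{\rm fix}_K(\alpha,\beta)=\inf_\gamma\sup_{P,\xi}\rho(\gamma\circ f,P,\xi),
\qquad
\rho^{\rm learn}_K(\alpha,\beta)=\sup_P\inf_g\sup_\xi\rho(g,P,\xi).
\]
Unless stated otherwise, asymptotic notation refers to $K\to\infty$ with $\alpha,\beta$ fixed.

Discarding accepted inputs at random changes neither mean size nor mean risk. Hence $\OPT$ can be computed over regions with $\PP(O)=\xi$. Also $\OPT\ge1-\alpha$, because $|C|+r(C)\ge1$.

\section{Related Work}

\paragraph{Selective Classification.}
When the prediction on each input is fixed, ranking by conditional risk is optimal at all acceptance rates \cite{chow,franc}. Bai and Jin \cite{score} derive optimal scores for conformal selection with general losses and rewards. Kotte \cite{kotte} decomposes the excess abstention caused by an imperfect score. In our problem the prediction on an input changes with the acceptance region, and a gap remains even when the model is exact.

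\paragraph{Efficient Prediction Sets.}
Without abstention, thresholding the class probabilities minimizes mean size \cite{sadinle}. Lemma~\ref{lem:size} is an integral form of this Neyman--Pearson result. Smallest credible sets underlie adaptive prediction sets \cite{aps}, and the logarithm of their size is the smooth R\'enyi entropy of order zero \cite{renner}. Our analysis of entropy uses the list-decoding form of Fano's inequality, which was applied to conformal prediction in \cite{correia}.

\paragraph{Prediction Sets with Abstention.}
The efficiency theorem of \cite{scrc} and the utility certificate of Yu and Liu \cite{yuliu} compare thresholds of one given score. Feng et al.\ \cite{feng} train models that both abstain and predict sets. The closest optimality results are those of Solomon et al.\ \cite{solomon} and Li et al.\ \cite{scip}. They derive oracle rules that maximize the power of informative sets at a given false coverage rate. We ask how well one ranking can approximate many oracles at once. To our knowledge, neither a nontrivial upper bound nor a lower bound was known for this question.

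Comparing one nested sequence with the optimum at every budget is the viewpoint of incremental optimization \cite{mettu,bernstein}. We borrow this viewpoint, but use no result from that literature.

\section{Method}

We first solve the second stage on a given region. We then treat standard, fixed and learned scores, and finish with calibration.

\subsection{Second Stage Set Size}

For $z>0$, define
\[
C_z=\{k:zf_k\ge1\},\qquad m_z=r(C_z),\qquad h_z=\sum_k\min\{1,zf_k\}.
\]
The risk $m_z$ is nonincreasing and right-continuous in $z$. It equals $1$ for $z<1$ and is at most $K/z$. Considering each label separately gives $h_z=\int_0^zm_\zeta\,d\zeta$ and
\begin{equation}\label{eq:lagrange}
|C|+z\,r(C)\ge h_z,
\quad\text{with equality if }\{k:zf_k>1\}\subseteq C\subseteq C_z.
\end{equation}

\begin{lemma}\label{lem:size}
For every region $A$ of positive probability and every $\beta\in(0,1)$,
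\[
S_\beta(A)=\int_0^\infty\big(\E[m_z\mid A]-\beta\big)_+\,dz.
\]
The infimum is attained by thresholding $f$, with random ties, at risk exactly $\beta$. Any rule that gives equality in \eqref{eq:lagrange} for one common $z$ is optimal at its own risk.
\end{lemma}

\begin{proof}
Let $z$ be the smallest value with $\E[m_z\mid A]\le\beta$. By \eqref{eq:lagrange}, every feasible rule has mean size at least $\E[h_z\mid A]-z\beta$, which is the stated integral. The sets $\{k:zf_k>1\}$ have mean risk at least $\beta$, and the sets $C_z$ have mean risk at most $\beta$. A mixture of the two has risk $\beta$ and attains the bound. The last assertion also follows by averaging \eqref{eq:lagrange}.
\end{proof}

We prove upper bounds against an arbitrary \emph{comparator}. This is a region $O$ with $\PP(O)=\xi$, together with sets $C$ of mean risk $\alpha$ and mean size $s=S_\alpha(O)$ on $O$.

For lower bounds, let $\U_i$ denote the uniform distribution on $\{1,\dots,i\}$.

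\begin{lemma}\label{lem:diffuse}
Suppose that $f(X)$ is a mixture of $\U_1,\dots,\U_K$ with total weight at least $d(X)$ on the components $\U_i$ with $i\ge N$. Then
\[
S_\beta(A)\ge N\big(\E[d\mid A]-\beta\big).
\]
\end{lemma}

\begin{proof}
These components together give $C$ probability at most $|C|/N$. Thus $r(C)\ge d-|C|/N$. Now average over $A$.
\end{proof}

\subsection{Standard Scores}

\begin{proposition}[Standard Scores]\label{prop:standard}
Maximum probability and margin have $\sup_{P,\xi}\rho=\Theta(K)$. If $\beta\le1-\alpha$, accepting the inputs of lowest entropy gives
\[
\Omega\!\left(\frac{K^{(1-\beta)/(1-\alpha)}}{\log K}\right)
\le\sup_{P,\xi}\rho\le4K^{(1-\beta)/(1-\alpha)}.
\]
\end{proposition}

\begin{proof}
(Lower bounds) Take $b\in(\beta,1)$ and $\xi=(b-\beta)/2$. Let $f$ equal $p=(1-b)\U_1+b\U_K$ with probability $1-\xi$, and a vector $p'$ with probability $\xi$. If a score prefers $p$, then $p$ makes up at least a fraction $1-\xi$ of every $A_t$. Lemma~\ref{lem:diffuse} then gives
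\[
S^g(\beta,\xi)\ge K\big((1-\xi)b-\beta\big)\ge K\xi.
\]

For maximum probability and margin, take $b=(1+\beta)/2$ and $p'=\U_N$, where $N>1/(1-b)$ is a fixed integer. Both scores prefer $p$, and $\OPT\le N$.

For entropy, take $K$ large and
\[
b=\beta+\frac1{\log K},\qquad p'=(1-\alpha)\U_N+\alpha\U_K,\qquad
N=\big\lceil(6K^{\beta-\alpha})^{1/(1-\alpha)}\big\rceil.
\]
The entropy $H$ satisfies $H(p)\le\log(2e)+\beta\log K$, while concavity gives $H(p')\ge\log6+\beta\log K$. So $p$ is preferred. Again $\OPT\le N$, and the price is at least $K/(2N\log K)$.

(Upper bounds) Every score has price at most $K/(1-\alpha)$. For entropy, fix a comparator and put $\nu_k=\frac12(\mathbf 1\{k\in C\}/s+1/K)$, so that $\E[\sum_k\nu_k\mid O]=1$. The inequality $\log(\nu_k/f_k)\le\nu_k/f_k-1$ gives
\[
\E[H\mid A_\xi]\le\E[H\mid O]\le\bar H:=(1-\alpha)\log(2s)+\alpha\log(2K).
\]
For $z>1$ we have $m_z\le H/\log z$ and $|C_z|\le z$. Therefore $S_\beta(A_\xi)\le\min\{K,e^{\bar H/\beta}\}$. Bound this minimum by the geometric mean with weight $\beta/(1-\alpha)$ on the second term. The result is $2^{1/(1-\alpha)}sK^{(1-\beta)/(1-\alpha)}$, and $\alpha\le1/2$.
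\end{proof}

\begin{remark}
The energy score is not a function of $f$, since adding a constant to an input's logits changes it arbitrarily. It is subject to the lower bound of Theorem~\ref{thm:learned}, which covers all scores.
\end{remark}

\subsection{Fixed Scores}

A \emph{$(1-\theta)$-credible set} is a smallest set with conditional risk at most $\theta$. Its size is
\[
k_\theta=\min\{|C|:r(C)\le\theta\}.
\]
The score $-k_\theta$ accepts inputs with small credible sets first. The next lemma transfers a comparator's sets to the region that this score accepts. Put
\[
v_\theta=\min\{\alpha\xi/\theta,\ 1-\xi\}.
\]

\begin{lemma}\label{lem:exchange}
Let $\theta\in(0,1)$ and $g=-k_\theta$. Choose $\kappa$ with $k_\theta\le\kappa$ on $A_\xi$ and $k_\theta\ge\kappa$ off $A_\xi$. Given a comparator, let
\[
G=O\cap\{r(C)\le\theta\},\qquad u=\PP(G\setminus A_\xi).
\]
Then $\kappa u\le s\xi$, and there are sets $C'$ with
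\[
\E[\,|C'|\mid A_\xi]\le\frac{s}{1-\theta},\qquad
\E[r(C');A_\xi]\le\alpha\xi+\max\{(1-\theta)v_\theta,\ \theta u\}.
\]
\end{lemma}

\begin{proof}
Let $v=\PP(O\setminus(G\cup A_\xi))$. Since $r(C)>\theta$ on $O\setminus G$, we have $v\le v_\theta$. On $G\setminus A_\xi$ we have $|C|\ge k_\theta\ge\kappa$. Consequently
\[
0\le\E[\,|C|;O\cap A_\xi]\le s\xi-\kappa u,\qquad
\E[r(C);O\cap A_\xi]\le\alpha\xi-\theta v.
\]
Keep $C$ on $O\cap A_\xi$. The rest of $A_\xi$ has probability $u+v$. Use the credible set on a part of it with probability $\min\{u+v,\,u/(1-\theta)\}$, and the empty set on the remainder.

The total size is at most $s\xi+\kappa u\theta/(1-\theta)\le s\xi/(1-\theta)$. The total risk is at most
\[
\alpha\xi-\theta v+(u+v)-\min\{(1-\theta)(u+v),\,u\}
=\alpha\xi+\max\{\theta u,\,(1-\theta)v\}.\qedhere
\]
\end{proof}

Given $\xi$, let $\theta^\star\in(\alpha,1)$ solve
\[
\xi(1-\xi)(\theta-\alpha)=(1-\theta)v_\theta.
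\]
The left side increases from zero and the right side decreases to zero, so the solution is unique. Set $\beta^\star=\alpha\xi+\theta^\star(1-\xi)$. Solving for each branch of $v_\theta$ gives
\begin{equation}\label{eq:betastar}
\beta^\star(\alpha,\xi)=\min\left\{\frac{\alpha\xi+\sqrt{\alpha^2\xi^2+4\alpha(1-\xi)}}2,\ \ \alpha+\frac{(1-\alpha)(1-\xi)}{1+\xi}\right\}.
\end{equation}
The definitions also give
\begin{equation}\label{eq:delta}
\delta:=\xi(\beta^\star-\alpha)=(1-\theta^\star)v_{\theta^\star}=(\theta^\star-\beta^\star)(1-\xi).
\end{equation}

\begin{theorem}[Price of a Fixed Score]\label{thm:fixed}
Let $0<\alpha\le\beta<1$ and $\xi\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\beta<\beta^\star(\alpha,\xi)$, then every fixed score, even one chosen for this $\xi$, has price at least $(\beta^\star-\beta)\lfloor\sqrt K\rfloor$ for some $P$.
\item[(b)] If $\beta\ge\beta^\star(\alpha,\xi)$, then $-k_{\theta^\star}$ has price at most $1/\delta$ for every $P$.
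\item[(c)] For every $P$, the score $-h_z$ with $z=\sqrt{(1-\alpha)K}/\alpha$ satisfies
\[
S_\alpha(A_\xi)\le\big(1+\sqrt{K/(1-\alpha)}\big)\OPT(\alpha,\xi).
\]
\item[(d)] For every $P$, the score $-k_{\sqrt\alpha}$ satisfies
\[
S_{\sqrt\alpha}(A_\xi)\le\frac{\OPT(\alpha,\xi)}{1-\sqrt\alpha}.
\]
\end{enumerate}
Hence $\rho^{\rm fix}_K(\alpha,\beta)=\Theta(\sqrt K)$ for $\beta<\sqrt\alpha$, and $\rho^{\rm fix}_K(\alpha,\beta)\le1/(1-\sqrt\alpha)$ for $\beta\ge\sqrt\alpha$.
\end{theorem}

\begin{proof}
In (a) and (b), write $\theta=\theta^\star$.

(a) Let $N=\lfloor\sqrt K\rfloor$ and
\[
p^0=\U_1,\qquad p^1=(1-\theta)\U_1+\theta\U_K,\qquad p^2=(1-\alpha)\U_N+\alpha\U_K.
\]
We show that either order of $p^1$ and $p^2$ fails on some population.

Suppose $\gamma(p^1)\ge\gamma(p^2)$. Give $p^1$ probability $1-\xi$ and $p^2$ probability $\xi$. Accepting $p^2$ shows that $\OPT\le N$. Every $A_t$ contains $p^1$ in proportion at least $1-\xi$, so its mean weight on $\U_K$ is at least $\beta^\star$. Lemma~\ref{lem:diffuse} gives $S^g\ge K(\beta^\star-\beta)$, and $K/N\ge N$.

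Suppose instead $\gamma(p^2)>\gamma(p^1)$. Give $p^0,p^1,p^2$ the probabilities
\[
\xi-\alpha\xi/\theta,\qquad\alpha\xi/\theta,\qquad1-\xi.
\]
Predicting $\{1\}$ on the first two types shows that $\OPT\le1$. For $t\ge\xi$, let $a_i$ be the mass of type $i$ in $A_t$. Then $a_0\le\xi-\alpha\xi/\theta$ and $a_1+a_2\ge\alpha\xi/\theta$. Since type 2 precedes type 1, also $a_2\ge v_\theta$. In Lemma~\ref{lem:diffuse} take $d=0,\theta,1$ on the three types. By \eqref{eq:delta},
\begin{align*}
\E[d-\beta^\star;A_t]&=-\beta^\star a_0+(\theta-\beta^\star)(a_1+a_2)+(1-\theta)a_2\\
&\ge\alpha\xi-\beta^\star\xi+(1-\theta)v_\theta=0.
\end{align*}
Hence $S^g\ge N(\beta^\star-\beta)$.

(b) Use the notation of Lemma~\ref{lem:exchange}, and note that $\delta\le1-\theta$. If $\theta u\le\delta$, that lemma gives mean risk at most $\beta^\star$ and mean size at most $s/\delta$.

If $\theta u>\delta$, we accept more inputs. The function $u(t)=\PP(G\setminus A_t)$ is continuous and nonincreasing. Let $T$ be the first $t\ge\xi$ with
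\[
\theta u(t)\le(\theta-\beta^\star)(1-t).
\]
By \eqref{eq:delta}, $T\in(\xi,1]$. On $A_T$, use $C$ inside $G$ and the credible set outside $G$.

The conditional risk is bounded by the variable $\tilde r$ that equals $r(C)$ on $G$ and $\theta$ elsewhere. Since $\tilde r\le r(C)$ on $O$, we have $\E\tilde r\le\alpha\xi+\theta(1-\xi)=\beta^\star$. Moreover,
\[
\E[\tilde r;A_T^c]\ge\theta\big(1-T-u(T)\big)\ge\beta^\star(1-T).
\]
So the mean risk on $A_T$ is at most $\beta^\star$.

For the size, observe that $\theta u(t)\ge\delta(1-t)$ for all $t<T$. For $t\le\xi$ this follows from $\theta u>\delta$. For $t>\xi$ it follows from the choice of $T$ and \eqref{eq:delta}. Each event $\{k_\theta\le j\}$ is some $A_t$, so
\[
\PP(A_T\cap\{k_\theta>j\})\le(\theta/\delta)\,\PP(G\cap\{k_\theta>j\}),\qquad j=0,1,\dots
\]
Summing over $j$ and using $k_\theta\le|C|$ on $G$ gives $\E[k_\theta;A_T]\le(\theta/\delta)s\xi$. The mean size on $A_T$ is therefore at most $(1+\theta/\delta)s\le s/\delta$.

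(c) Let $s'$ and $r'$ be the mean size and risk of $C_z$ on $A_\xi$. By \eqref{eq:lagrange},
\[
s'+zr'=\E[h_z\mid A_\xi]\le\E[h_z\mid O]\le s+z\alpha.
\]
If $r'\le\alpha$, then $C_z$ is feasible and $s'\le s(1+z\alpha/(1-\alpha))$, because $s\ge1-\alpha$. If $r'>\alpha$, then $s'\le s$ and $r'-\alpha\le s/z$. Replace $C_z$ by $[K]$ with probability $1-\alpha/r'\le s/(z\alpha)$. This gives risk $\alpha$ and mean size at most $s(1+K/(z\alpha))$. For our choice of $z$, both factors equal $1+\sqrt{K/(1-\alpha)}$.

(d) Apply Lemma~\ref{lem:exchange} with $\theta=\sqrt\alpha$, so that $v_\theta\le\theta\xi$. If $u\le(1-\theta)\xi$, the sets $C'$ have mean risk at most $\theta^2+\theta(1-\theta)=\theta$. Otherwise $\kappa\le s\xi/u<s/(1-\theta)$, and we use the credible set throughout $A_\xi$.

Finally, the scores in (c) and (d) do not depend on $\xi$, and \eqref{eq:betastar} tends to $\sqrt\alpha$ as $\xi\to0$. This proves the last assertion.
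\end{proof}

\subsection{Learned Scores}

Part (a) used two populations. A learned score knows which one it faces, so its only restriction is that its acceptance regions are nested.

For an integer $L\ge2$, let $b_L\in[\alpha,1)$ be the value of $\beta$ for which $\sigma=(\beta-\alpha)/(1-\beta)$ solves
\begin{equation}\label{eq:bL}
L\Big(1-(\sigma^2/\alpha)^{1/L}\Big)=2+\Big(1+\frac1\alpha\Big)\sigma.
\end{equation}
As $\sigma$ grows, the left side decreases from $L$ and the right side increases from $2$. So the root is unique, and it satisfies $\sigma^2<\alpha$. For $0<\sigma^2<\alpha$, the left side increases strictly with $L$ to $\log(\alpha/\sigma^2)$. Hence
\[
\alpha=b_2<b_3<\cdots\uparrow b_\infty,
\]
where $b_\infty$ corresponds to the root of $\log(\alpha/\sigma^2)=2+(1+1/\alpha)\sigma$.

\begin{theorem}[Price of a Learned Score]\label{thm:learned}
Let $0<\alpha\le\beta<1$.
\begin{enumerate}
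\item[(a)] If $L\ge3$ and $\beta\ge b_L$, then for every $P$ the score returned by Algorithm~\ref{alg:rank} satisfies
\[
S_\beta(A_\xi)\le\frac{1-\beta}{\beta-\alpha}\Big(\frac K\beta\Big)^{1/L}\OPT(\alpha,\xi)
\qquad\text{for all }\xi\in(0,1).
\]
\item[(b)] If $L\ge2$ and $\beta<b_{L+1}$, there are a distribution $P$ and rates $\xi_1,\dots,\xi_L$ such that every score has price at least $(b_{L+1}-\beta)\lfloor K^{1/L}\rfloor$ at one of these rates.
\end{enumerate}
Hence $\rho^{\rm learn}_K(\alpha,\beta)=\Theta(K^{1/L})$ for $b_L\le\beta<b_{L+1}$ and $L\ge2$. For $\beta\ge b_\infty$, we have $\rho^{\rm learn}_K(\alpha,\beta)\le(1-\beta)/(\beta-\alpha)$.
\end{theorem}

The algorithm passes through $L$ second-stage thresholds, from small sets to large ones. At threshold $j$, an unrestricted region can accept mass $\xi_j$ at risk $\alpha$. The algorithm need not commit to that much mass. Once its ranked inputs supply covered probability $(1-\beta)\xi_j$, any completion to mass $\xi_j$ has risk at most $\beta$. The remaining places can go to inputs that suit later thresholds.

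\begin{algorithm}[ht]
\caption{One Ranking for All Acceptance Rates}\label{alg:rank}
\textbf{Input}: The law of $f(X)$, levels $\alpha<\beta$, an integer $L$\\
\textbf{Output}: A score $g$
\begin{algorithmic}[1]
\State Set $q\gets(K/\beta)^{1/L}$ and $B_0\gets\emptyset$.
\For{$j=1,\dots,L$}
\State Let $\mu_j=m_{q^j}$, and let $Q_j$ be its quantile function.
\State Set $\xi_j\gets\max\{t\in[0,1]:\int_0^t(Q_j-\alpha)\le0\}$.
\State Append the inputs outside $B_{j-1}$ in increasing order of $\mu_j$, with random ties. Stop as soon as the ranked region $B_j$ satisfies
\[
B_j\supseteq\{\mu_j\le\beta\}\quad\text{and}\quad\E[1-\mu_j;B_j]\ge(1-\beta)\xi_j.
\]
\EndFor
\State \Return the score that prefers earlier inputs.
\end{algorithmic}
\end{algorithm}

Each phase stops, because $\E[1-\mu_j]\ge(1-\alpha)\xi_j$. The last phase ranks every remaining input, because $\mu_L\le K/q^L=\beta$.

Both halves of the theorem rest on one inequality. It supplies multipliers for the upper bound, and its equality case supplies the hard distribution.

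\begin{lemma}\label{lem:weights}
Let $\alpha<\beta<1$ and $1>c_1\ge\dots\ge c_\ell\ge c_{\ell+1}=\beta$. Define
\[
w_j=\frac{c_j-\beta}{1-c_j}-\frac{c_{j+1}-\beta}{1-c_{j+1}}\ge0,
\qquad
\psi_c(m)=1-m-\frac{1-\beta}{c-\alpha}(c-m)_+.
\]
Then for each $i\le\ell$,
\begin{equation}\label{eq:telescope}
(1-c_i)\sum_{j=i}^\ell w_j=c_i-\beta.
\end{equation}
If $\beta\ge b_{\ell+1}$, then
\begin{equation}\label{eq:amgm}
\beta+\sum_{j=1}^\ell w_j\psi_{c_j}(0)\ge0.
\end{equation}
If $\ell\ge2$ and $\beta=b_{\ell+1}$, equality holds in \eqref{eq:amgm} for some strictly decreasing sequence.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:telescope} telescopes. Put $\sigma_j=(c_j-\alpha)/(1-c_j)$ and $\sigma=\sigma_{\ell+1}$. Then
\[
w_j=\frac{\sigma_j-\sigma_{j+1}}{1+\sigma},\qquad
\psi_{c_j}(0)=\frac{\sigma-\alpha/\sigma_j}{1+\sigma},\qquad
\beta=\frac{\sigma+\alpha}{1+\sigma}.
\]
Multiplying the left side of \eqref{eq:amgm} by $(1+\sigma)^2/\alpha$ gives
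\[
2+\Big(1+\frac1\alpha\Big)\sigma-(\ell+1)
+\left[\frac{\sigma\sigma_1}\alpha+\sum_{j=1}^\ell\frac{\sigma_{j+1}}{\sigma_j}\right].
\]
The $\ell+1$ terms in brackets have product $\sigma^2/\alpha$. Their sum is therefore at least $(\ell+1)\eta$, where $\eta=(\sigma^2/\alpha)^{1/(\ell+1)}$. Now \eqref{eq:amgm} follows from \eqref{eq:bL}. If $\beta=b_{\ell+1}>\alpha$, then $\eta\in(0,1)$, and $\sigma_j=\sigma\eta^{j-\ell-1}$ makes all the terms equal to $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
(Cut-offs) We begin with (a). Each phase has a cut-off $c_j\in[\beta,1)$ such that $\mu_j\le c_j$ on $B_j\setminus B_{j-1}$ and $\mu_j\ge c_j$ off $B_j$. If $B_j=B_{j-1}\cup\{\mu_j\le\beta\}$, take $c_j=\beta$. Otherwise $\xi_j>0$, and the phase ends with
\[
\E[1-\mu_j;B_j]=(1-\beta)\xi_j<\E[1-\mu_j].
\]
Some inputs with $\mu_j<1$ then remain, so the cut-off is below $1$. In this second case,
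\[
\E[(c_j-\mu_j)_+;B_j]=\E(c_j-\mu_j)_+\ge\int_0^{\xi_j}(c_j-Q_j)\ge(c_j-\alpha)\xi_j.
\]
Combining the two displays yields
\begin{equation}\label{eq:phase}
\E[\psi_{c_j}(\mu_j);B_j]\le0\qquad\text{whenever }c_j>\beta.
\end{equation}

(Risk at the end of a phase) We claim that
\begin{equation}\label{eq:ends}
\E[\mu_J-\beta;B_J]\le0\qquad\text{for }J=1,\dots,L.
\end{equation}
For $J=L$ this holds because $\mu_L\le\beta$. For $J<L$, put $\bar c_j=\max_{j\le i\le J}c_i$, and let $w_j$ be the weights of Lemma~\ref{lem:weights} for $\bar c_1,\dots,\bar c_J$. If $w_j>0$, then $\bar c_j=c_j>\beta$, so \eqref{eq:phase} applies.

An input ranked in phase $i\le J$ satisfies $\bar c_i\ge\mu_i\ge\dots\ge\mu_J\ge0$. We show that throughout this simplex,
\begin{equation}\label{eq:pointwise}
\mu_J-\beta\le\sum_{j=i}^Jw_j\psi_{\bar c_j}(\mu_j).
\end{equation}
The right side is concave, so it suffices to check the vertices $(\bar c_i,\dots,\bar c_i,0,\dots,0)$. Note that $\psi_{\bar c_j}(\bar c_i)=1-\bar c_i>0$ for $j\ge i$. At the vertex with no zeros, \eqref{eq:telescope} gives equality. If the zeros start at index $k$, the left side is $-\beta$ and the right side is at least $\sum_{j=k}^Jw_j\psi_{\bar c_j}(0)$. This sum is at least $-\beta$ by \eqref{eq:amgm}, since $\bar c_k,\dots,\bar c_J$ has at most $L-1$ terms and $\beta\ge b_L$.

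Integrating \eqref{eq:pointwise} over $B_i\setminus B_{i-1}$ and summing over $i$ gives
\[
\E[\mu_J-\beta;B_J]\le\sum_{j=1}^Jw_j\E[\psi_{\bar c_j}(\mu_j);B_j]\le0.
\]

(Risk at other rates) Let $t_j=\max\{\PP(B_j),\xi_j\}$. We show that $\E[\mu_j-\beta;A_t]\le0$ for all $t\le t_j$.

Within phase $i$, the function $t\mapsto\E[\mu_i-\beta;A_t]$ is convex, since inputs arrive in increasing order of $\mu_i$. It is nonpositive at both ends by \eqref{eq:ends} and the monotonicity of $\mu_i$ in $i$. As $\mu_j\le\mu_i$ for $i\le j$, this settles $t\le\PP(B_j)$. For $\PP(B_j)\le t\le\xi_j$, the stopping rule gives
\[
\E[\mu_j-\beta;A_t]\le(1-\beta)t-\E[1-\mu_j;B_j]\le0.
\]
With $e_j=(1-t_j/\xi)_+$, it follows that
\begin{equation}\label{eq:ours}
\E[\mu_j\mid A_\xi]-\beta\le(1-\beta)e_j.
\end{equation}

(Size) Let $\PP(O)=\xi$. Suppose that $t_j<\xi$. Then $\int_0^{t_j}(Q_j-\alpha)\ge0$, by continuity and the maximality of $\xi_j$. Also $Q_j\ge\beta$ beyond $t_j$, because $t_j\ge\PP(\mu_j\le\beta)$. Since $\E[\mu_j;O]\ge\int_0^\xi Q_j$, we obtain
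\begin{equation}\label{eq:theirs}
\big(\E[\mu_j\mid O]-\alpha\big)_+\ge(\beta-\alpha)e_j.
\end{equation}
This also holds trivially when $t_j\ge\xi$.

Now apply Lemma~\ref{lem:size}, using \eqref{eq:ours} for $z\in[q^j,q^{j+1})$ and \eqref{eq:theirs} for $z\in[q^{j-1},q^j)$. Recall that $m_z=1$ for $z<1$ and $m_z\le\beta$ for $z\ge q^L$. Writing $D=\sum_{j=1}^{L-1}(q^j-q^{j-1})e_j$, we get
\[
S_\beta(A_\xi)\le(1-\beta)\,q\,(1+D),\qquad
S_\alpha(O)\ge(1-\alpha)+(\beta-\alpha)D\ge(\beta-\alpha)(1+D).
\]
This proves (a).

(Lower bound) For (b), write $b=b_{L+1}$ and $N=\lfloor K^{1/L}\rfloor$. Take $c_1>\dots>c_L>b$ and the weights $w_j$ from the equality case of Lemma~\ref{lem:weights}, with $b$ in place of $\beta$. Type $0$ has $f=\U_1$ and probability $\pi_0$. Type $j\in[L]$ has
\[
f=(1-c_j)\U_{N^{j-1}}+c_j\U_K,\qquad\text{with probability }\ \pi_j=\frac{\alpha\pi_0}{c_j-\alpha}.
\]
Choose $\pi_0$ so that the probabilities sum to one, and put
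\[
\xi_j=\pi_0+\pi_j=\frac{\pi_0c_j}{c_j-\alpha}.
\]
Accepting types $0$ and $j$ and predicting $[N^{j-1}]$ gives risk at most $c_j\pi_j/\xi_j=\alpha$. Thus $\OPT(\alpha,\xi_j)\le N^{j-1}$. Equality in \eqref{eq:amgm} can be rewritten as
\begin{equation}\label{eq:tight}
(1-b)\sum_jw_j\xi_j=\pi_0\sum_jw_j+\pi_0b.
\end{equation}

Let $d_j$ equal $0$ on type $0$, equal $c_i$ on type $i$ for $1\le i\le j$, and equal $1$ on the other types. Lemma~\ref{lem:diffuse} applies to $d_j$ at scale $N^j$. It suffices to show that every score has an index $j$ with
\[
\E[d_j\mid A_t]\ge b\qquad\text{for all }t\ge\xi_j,
\]
because then $S^g(\beta,\xi_j)\ge(b-\beta)N^j$.

Suppose not. For each $j$, choose $t\ge\xi_j$ with $\E[d_j-b;A_t]<0$. Let $F_j$ be the highest-ranked mass $\pi_j$ among inputs not of type $0$. Then $F_j\subseteq A_t$, and $F_1\subseteq\dots\subseteq F_L$. Since $d_j\ge b$ outside type $0$,
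\begin{equation}\label{eq:strict}
\E[d_j-b;F_j]<\pi_0b,
\qquad\text{that is,}\qquad
(1-b)\xi_j<\pi_0+\E[1-d_j;F_j].
\end{equation}
By \eqref{eq:telescope}, $\sum_jw_j(1-d_j)=d_L-b$ outside type $0$. Weight \eqref{eq:strict} by $w_j$, enlarge each $F_j$ to $F_L$, and sum:
\[
(1-b)\sum_jw_j\xi_j\le\pi_0\sum_jw_j+\E[d_L-b;F_L]<\pi_0\sum_jw_j+\pi_0b.
\]
The last step is \eqref{eq:strict} for $j=L$. This contradicts \eqref{eq:tight} and proves (b).

For the final assertions, the upper bound at $L=2$ is Theorem~\ref{thm:fixed}(c). When $\beta\ge b_\infty$, let $L\to\infty$ in (a).
\end{proof}

\begin{remark}
As $\alpha\to0$, the root of \eqref{eq:bL} satisfies $\sigma/\alpha\to L-2$, so $b_L\sim(L-1)\alpha$. Roughly, doubling the risk improves $K^{1/2}$ to $K^{1/3}$, and tripling it gives $K^{1/4}$. The limiting equation gives $b_\infty\sim\alpha\log(1/\alpha)$. Learning the score thus lowers the risk needed for a constant price from $\sqrt\alpha$ to about $\alpha\log(1/\alpha)$. At $\beta=\alpha$ it does not improve the order, even if only two acceptance rates must be served.
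\end{remark}

\subsection{Calibration}

The thresholds above are population quantities. We now estimate them from $n$ i.i.d.\ calibration points, with $g$ fixed beforehand. Let $0<\varepsilon<1-\beta$ and put
\[
n_1=\lceil\xi(n+1)\rceil,\qquad n_2=\lfloor(\beta+\varepsilon)n_1\rfloor.
\]
Accept a test input if it ranks ahead of the $n_1$-th best calibration input, and always accept if $n_1=n+1$. Among the best $n_1-1$ calibration points, let $\hat\tau$ be the $n_2$-th smallest value of $f_{Y_i}(X_i)$. Report $\hat C=\{k:f_k\ge\hat\tau\}$. In each stage, ties are broken by independent uniform variables attached to the points.

Validity after such a selection is known \cite{bao,focal}. The purpose of the next statement is its size bound.

\begin{proposition}[Finite-Sample Set Size]\label{prop:calibration}
If $n\varepsilon\xi\ge4$, then $\PP(\mathrm{accept})\ge\xi$, $\PP(Y\notin\hat C\mid\mathrm{accept})\le\beta+\varepsilon$, and
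\[
\E[\,|\hat C|\mid\mathrm{accept}]\le S_\beta(A_\xi)+\frac{3K}\xi e^{-n\varepsilon^2\xi^2/8}.
\]
\end{proposition}

\begin{proof}
The accepted region is $A_T$, where $T$ is the $n_1$-th order statistic of $n$ uniforms ($T=1$ if $n_1=n+1$). Thus $\E T=n_1/(n+1)\ge\xi$. Given $T$, the retained calibration points are i.i.d.\ from $P(\cdot\mid A_T)$. The risk $R$ of $\hat C$ on $A_T$ is therefore $\mathrm{Beta}(n_2,n_1-n_2)$ and independent of $T$. Its mean is at most $\beta+\varepsilon$.

Consider the event that $R\ge\beta+\varepsilon/2$ and $|T-\xi|\le\varepsilon\xi/2$. Failure of the first condition requires a binomial with $n_1-1$ trials to exceed its mean by $\varepsilon n_1/4$. Each tail of the second requires a binomial with $n$ trials to deviate by $n\varepsilon\xi/4$. By Hoeffding's inequality, the event fails with probability at most $3e^{-n\varepsilon^2\xi^2/8}$.

On this event, $RT\ge\beta\xi+(T-\xi)_+$. Use the optimal level-$\beta$ sets for $A_\xi$ on $A_T\cap A_\xi$, and empty sets on $A_T\setminus A_\xi$. This rule has risk at most $R$ on $A_T$ and total size at most $\xi S_\beta(A_\xi)$. By the last assertion of Lemma~\ref{lem:size}, the total size of $\hat C$ is no larger. Off the event it is at most $K$. Take expectations and divide by $\E T\ge\xi$.
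\end{proof}

\begin{remark}
The acceptance and risk guarantees do not require $f$ to be exact. When it is exact, the size bound combines directly with Theorem~\ref{thm:fixed}(c), (d) and Theorem~\ref{thm:learned}(a).
\end{remark}

\section{Numerical Examples}

\paragraph{Critical risk levels.}
Table~\ref{tab:levels} evaluates the thresholds. It includes $\alpha=0.1$ and $\xi=0.7$, a setting used in the experiments of \cite{scrc}. There, no fixed formula has a price bounded in $K$ until the allowed risk reaches about $0.212$.

\begin{table}[ht]
\centering
\caption{Critical risk levels, rounded to three decimals.}\label{tab:levels}
\begin{tabular}{|c|ccc|cc|}
\hline
&\multicolumn{3}{c|}{Learned score}&\multicolumn{2}{c|}{Fixed score}\\
$\alpha$&$b_3$&$b_4$&$b_\infty$&$\beta^\star(\alpha,0.7)$&$\sqrt\alpha$\\
\hline
0.10&0.128&0.139&0.164&0.212&0.316\\
0.05&0.068&0.076&0.094&0.141&0.224\\
0.01&0.015&0.018&0.026&0.058&0.100\\
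\hline
\end{tabular}
\end{table}

\paragraph{A two-type population.}
Take $K=1000$, $\alpha=\beta=0.1$ and $\xi=0.7$. Let $70\%$ of inputs have $f=0.9\U_{10}+0.1\U_{1000}$, and let the rest have $f=0.7\U_1+0.3\U_{1000}$. The first type has entropy above $2.76$ and the second below $2.69$. Entropy, margin and maximum probability all prefer the second type.

Every region that these scores accept has mean weight at least $0.16$ on $\U_{1000}$. By Lemma~\ref{lem:diffuse}, their sets contain at least $60$ labels on average. The score in Theorem~\ref{thm:fixed}(c) has $z=300$, and $h_z$ equals $39.7$ on the first type and $90.91$ on the second. It accepts the first type and needs at most $10$ labels.

\section{Conclusions}

We determined how much selective prediction sets lose when acceptance is decided by one confidence score. At equal risk the optimal worst-case factor is $\Theta(\sqrt K)$, whether the score is a fixed formula or is fitted to the distribution. Additional risk removes the dependence on $K$ in one step for fixed formulas, at $\sqrt\alpha$. For learned scores it does so through the thresholds $b_3,b_4,\dots$. When the risk cannot be relaxed, avoiding the worst case requires choosing the score together with the population and the acceptance rate.

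The results have limits. They concern miscoverage and worst-case distributions, and we have not measured the price on real data. The size guarantees assume exact or calibrated probabilities, and Algorithm~\ref{alg:rank} assumes that the law of $f(X)$ is known. The lower bounds do not cover procedures that mix different acceptance thresholds and meet the constraints only on average. The exponents and critical risks are exact, but we have not optimized the multiplicative constants. Two natural next steps are to estimate the learned ranking from unlabeled data and to find the corresponding thresholds for ordinal losses.

\end{document}
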